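# Top-$k$ Selection Within a Constant Factor of the Optimal Posterior Opportunity Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian top-$k$ selection with batched sampling. Goldberger and Rudi (2026) gave a rule whose posterior expected opportunity cost (EOC) decays with at least half of the optimal exponent $\Gamma^*$. In their model, we give a rule that attains $\Gamma^*$ for every instance and every sequence of batch sizes, and we determine the optimal performance beyond the exponent. For every $k$ and almost every instance, the smallest geometric mean of the EOC achievable with $n$ samples is of order $n^{-3/2}e^{-n\Gamma^*}$, even for policies that know the true means. Our rule achieves this order with bounded batches and without knowing $n$. With at least three items, batches of size $B$ lose $\Theta(\sqrt B)$ in expected log EOC, and $\log_2\log n+O(1)$ rounds are necessary and sufficient for a bounded loss. Tied means can force every policy to lose a further $K\sqrt n$. We identify $K$ and attain it at every instance of the standard sampling families.

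## 1. Introduction

A decision maker must choose the $k$ best of $I$ items and can learn about them only through a limited number of noisy samples. The samples are often collected in batches, with outcomes revealed between rounds. Once the budget is spent, the posterior expected opportunity cost (EOC) measures how much value the selected set is expected to give up.

The usual benchmark is the exponential rate at which this cost decays under fixed true means. Russo (2020) characterized the optimal rate $\Gamma^*$ of the posterior error probability for $k=1$. Goldberger and Rudi (2026), whose model we adopt, treat top-$k$ EOC. Their main theorem states that a threshold rule, TEAk, has rate at least $\Gamma^*/2$ when batch sizes are bounded. Three further lines of work bear on improving it.

The first attains the full exponent. Garivier and Kaufmann (2016), following Chernoff (1959), track the optimal proportions of the estimated instance. Degenne et al. (2019) and Wang et al. (2021) give first-order optimal rules for general identification problems, including top-$k$ selection. These papers study fixed confidence, but any rule whose proportions converge to the optimal ones also has posterior rate $\Gamma^*$. You et al. (2023) and Qin and You (2026) describe the optimal top-$k$ proportions through dual variables, and prove optimality of a top-two rule for Gaussian samples and $k=1$. Thus the exponent alone is within reach of known methods. It determines the EOC only up to a factor $e^{o(n)}$.

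The second line concerns batches. Jin et al. (2023) retain first-order optimality for $k=1$ with few batches, and Tuynman and Degenne (2025) relate the number of batches to sample complexity. Grids with $\log\log n$ batches are familiar from regret minimization (Perchet et al. 2016).

The third line obtains finer asymptotics in other models. Keener (1984) and Lalley and Lorden (1986) obtain second-order efficient designs for finitely many simple hypotheses by controlling a vector of log-likelihood ratios. Bartroff (2006, 2007) shows that multistage boundary crossing and testing are governed by the functions
$$h_T(n):=n^{2^{-T}}(\log n)^{1/2-2^{-T}}.$$
Zhang et al. (2027) find the same order for the worst-case loss from batching when each item carries one binary label that inspection reveals exactly. Our lower bound for batches shares its mechanism with these last works: a moderate deviation in one round may be too large for the remaining budget to repair.

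**Our approach.** Our rule, batched optimal allocation tracking (BOAT), is a version of the tracking rule of Garivier and Kaufmann (2016). Our contribution is its analysis and the matching lower bounds. We bound the log EOC on every sample path by $-n\Gamma^*-\frac32\log n$, a fluctuation term, and a penalty for unbalanced evidence across pairs of items. For general $k$, the hardest pairs change with the means and the dual variables need not be unique. We handle this by showing that, in the standard families, the hardest pairs form a forest once tied items are merged.

**Results and theoretical guarantees.** Under the distributional assumptions of Goldberger and Rudi (2026), BOAT has almost sure rate $\Gamma^*$ with no restriction on the batch sizes. Our main result is that, with bounded batches and at almost every instance,
$$\mathbb E[-\log \mathrm{EOC}]=n\Gamma^*+\tfrac32\log n+O(1),$$
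and that no policy does better by more than an additive constant. For Gaussian, Bernoulli, Poisson, gamma and lognormal samples, this covers every instance with distinct means. At the remaining instances of these families we determine the optimal term of order $\sqrt n$, which can be nonzero only when $1<k<I-1$. We also bound the loss caused by a general batch schedule from both sides. To our knowledge, these are the first matching bounds beyond the exponent for posterior top-$k$ selection.

§2 states the model, §3 gives the algorithm, §4 contains the guarantees, and §5 discusses their limits. Proofs are in the appendices.

## 2. Model and objective

Items $l=1,\dots,I$ have unknown means $\theta_l$ in a bounded open interval $\mathcal J$, and $1\le k<I$. Priors and observations are independent across items. Given $\theta_l$, the observations $Y_{l,1},Y_{l,2},\dots$ are i.i.d. Throughout we make the distributional assumption under which the guarantee for TEAk was proved.

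**Assumption 1 (Bounded exponential families).** At mean $x\in\mathcal J$, item $l$ has density or mass function
$$p_l^0(y)\exp\{\eta_l(x)\phi_l(y)-A_l(\eta_l(x))\},$$
with $\phi_l$ strictly increasing. The set $\eta_l(\mathcal J)$ is a bounded open interval. On it, $A_l'$ is bounded, and the prior density of $\eta_l(\theta_l)$ lies between two positive constants.

Write $m_l(x):=A_l'(\eta_l(x))$ for the mean of $\phi_l(Y)$, and $d_l(\theta,x)$ for the Kullback–Leibler divergence between the laws with means $\theta$ and $x$. The mean of $Y$ is analytic in the natural parameter, with derivative $\operatorname{Cov}(Y,\phi_l(Y))>0$. Hence $\eta_l$ and $m_l$ are bounded analytic functions with positive derivatives, $d_l$ is bounded and analytic, and
$$\partial_xd_l(\theta,x)=\eta_l'(x)\{m_l(x)-m_l(\theta)\},\qquad \partial_\theta d_l(\theta,x)=m_l'(\theta)\{\eta_l(\theta)-\eta_l(x)\}.\tag{1}$$

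**Remark 1 (Common families).** The items have a *common family* if $d_l=\kappa_ld_1$ for constants $\kappa_l>0$. This holds for Gaussian, Bernoulli, Poisson, gamma and lognormal samples, with known variances, shapes or log-variances that may differ across items.

A warm-up round splits $n_0$ samples equally among the items. Round $t=1,\dots,T$ allocates $B_t\ge1$ samples before any of their outcomes is seen. Put
$$n_t:=n_0+B_1+\dots+B_t,\qquad n:=n_T,\qquad R_t:=n-n_t.$$
Let $N(t)$ be the vector of sample counts after round $t$, and $N:=N(T)$. A *policy* is any non-anticipating way to spend exactly $n$ samples in this protocol. It may randomize, take $n_0=0$, choose its batch sizes adaptively, and depend on the true means.

Let $S_k(x)$ index the $k$ largest coordinates of $x$. Given the final history $\mathcal H$ and the posterior means $\mu$,
$$\mathrm{EOC}:=\mathbb E\Big[\sum_{l\in S_k(\theta)}\theta_l-\sum_{l\in S_k(\mu)}\theta_l\ \Big|\ \mathcal H\Big].$$
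An *instance* is a vector in $\mathcal J^I$ whose $k$th and $(k+1)$th largest coordinates differ. We fix a true instance with $\theta^0_1\ge\dots\ge\theta^0_k>\theta^0_{k+1}\ge\dots\ge\theta^0_I$. Unconditional probabilities and expectations refer to data generated under $\theta^0$. Positive constants $c,C$ depend only on the model and $\theta^0$ unless stated otherwise, and may change between lines. The norm $|\cdot|$ is the $\ell_1$ norm.

For $i\in S_k(\theta)$ and $j\notin S_k(\theta)$, define
$$f_{ij}(x;w,\theta):=w_id_i(\theta_i,x)+w_jd_j(\theta_j,x),\qquad G_{ij}(w;\theta):=\min_{x\in[\theta_j,\theta_i]}f_{ij}(x;w,\theta).$$
By (1), $G_{ij}$ is also the infimum of $w_id_i(\theta_i,x)+w_jd_j(\theta_j,y)$ over all $x\le y$ in $\mathcal J$. Let $\Gamma(w;\theta):=\min_{i,j}G_{ij}(w;\theta)$, let $\Gamma^*(\theta)$ be its maximum over probability vectors $w$, and write $\Gamma^*:=\Gamma^*(\theta^0)$.

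We evaluate a policy by its *deficit*
$$\mathrm{Def}:=n\Gamma^*+\tfrac32\log n+\mathbb E[\log\mathrm{EOC}].$$
The geometric mean of the EOC is then $e^{\mathrm{Def}}\,n^{-3/2}e^{-n\Gamma^*}$. All results also hold for the posterior error probability $\mathbb P(S_k(\theta)\ne S_k(\theta^0)\mid\mathcal H)$, with $\frac12\log n$ in place of $\frac32\log n$. The proofs cover both cases.

## 3. Batch allocation via optimal proportions

### 3.1 Optimal proportions and certificates

For a triple $e=(i,j,x)$ with $i\le k<j$ and $x\in[\theta_j^0,\theta_i^0]$, let $x^e$ be $\theta^0$ with coordinates $i$ and $j$ replaced by $x$. Define vectors $v^e,b^e\in\mathbb R^I$ by
$$v^e_l:=d_l(\theta_l^0,x^e_l),\qquad b^e_l:=\eta_l(\theta_l^0)-\eta_l(x_l^e).$$

**Lemma 1 (Optimal proportions).**

(i) At every instance, $\Gamma(\cdot;\theta)$ has a unique maximizer $w^*(\theta)$. It has positive entries and is continuous in $\theta$.

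(ii) Write $w^*:=w^*(\theta^0)$, and call $e$ a *contact* if $w^*\cdot v^e=\Gamma^*$. There is a finitely supported probability vector $\lambda$ on the contacts with $\sum_e\lambda_ev^e=\Gamma^*\mathbf 1$.

For a single sampling family this is due to You et al. (2023). We call $\lambda$ a *certificate* and put $b^\lambda:=\sum_e\lambda_eb^e$. Averaged over a certificate, a sample of any item supplies the same expected evidence $\Gamma^*$.

### 3.2 Sequential algorithm

Let $\hat\theta(t)$ be the maximum likelihood estimate after round $t$, so that $m_l(\hat\theta_l(t))$ is the average of $\phi_l$ over the samples of item $l$. If this estimate does not exist or is not an instance, we take $w^*(\hat\theta(t))$ to be uniform.

**Algorithm 1 (BOAT).** Run a warm-up with $n_0\ge I$. In each round $t=1,2,\dots$:

1. Set $W_l(t):=\max\{w_l^*(\hat\theta(t-1)),\,n_t^{-1/2}\}$ for every $l$.
2. Assign the $B_t$ samples one at a time. Give each to an item minimizing $N_l/W_l(t)$, where $N_l$ counts all samples assigned to $l$ so far.
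3. Collect the batch and update the estimate.

When sampling stops, return $S_k(\mu)$.

BOAT solves one concave program per round and uses neither $n$ nor future batch sizes. Step 2 is the apportionment method that Pukelsheim and Rieder (1992) use to round experimental designs.

**Lemma 2 (Properties of a batch).**

(i) If item $i$ is sampled in round $t\ge1$, then $N_i(t)\le n_tW_i(t)+1$.

(ii) For each $t\ge1$ there is a round $1\le\tau\le t$ with $n_\tau\ge n_t/I$ and $N_l(t)\ge W_l(\tau)n_t/(2I)$ for all $l$. In particular, $N_l(t)\ge\sqrt{n_t}/(2I)$ for all $l$ and all $t\ge0$.

## 4. Theoretical guarantees

### 4.1 Regular instances

Call $\theta^0$ *regular* if $w^*(\cdot)$ is Lipschitz near $\theta^0$ and $\partial_x^2f_{ij}(x;w^*,\theta^0)>0$ at every contact $(i,j,x)$. Call it *separating* if it has a certificate such that, for every item $l$, the number $b_l^e$ is not constant over the support. At a separating instance, sampling any item perturbs the balance of evidence between two contacts.

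Let $\zeta$ have independent coordinates $\zeta_l\sim\mathcal N(0,\,w_l^*\operatorname{Var}\phi_l(Y_{l,1}))$, and define
$$K:=\mathbb E\Big[\sup_\lambda\, b^\lambda\cdot\zeta\Big],$$
where $\lambda$ ranges over certificates. Then $K\ge0$, with equality exactly when all the vectors $b^\lambda$ coincide.

**Proposition 1 (Which instances are covered).**

(i) Lebesgue-almost every instance is regular, has $K=0$, and is separating if $I\ge3$.

(ii) For a common family, every instance is regular. If the means are distinct or $k\in\{1,I-1\}$, then $K=0$. If the means are distinct and $I\ge3$, the instance is separating.

### 4.2 The optimal decay

A batch of size $B_t$ creates an imbalance of order $\sqrt{B_t}$, of which later rounds can repair an amount of order $R_t$. For $a>0$, we therefore measure a schedule by
$$\Lambda_a:=\max_{1\le t\le T}\sqrt{B_t}\,\exp(-aR_t^2/B_t).$$
Since $R_T=0$, we have $\Lambda_a\ge\sqrt{B_T}\ge1$.

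**Theorem 1 (Lower bounds for all policies).**

(i) At every instance, uniformly over policies, $\mathrm{Def}\ge-C$ and $\mathrm{Def}\ge K\sqrt n-o(\sqrt n)$.

(ii) At a separating instance there are $a,c,C>0$ such that, for every $h$, any policy with $\Lambda_a\ge h$ almost surely has $\mathrm{Def}\ge ch-C$.

### 4.3 The decay under BOAT

Put $\omega:=\frac12\min_lw_l^*$. A deterministic schedule is *admissible* if $I\le n_0\le\omega n$ and $n_t\le n^{1/4}n_{t-1}$ for all $t$. Let $\widetilde\Lambda_a$ be $\Lambda_a$ with each $B_t$ replaced by $\widetilde B_t:=B_tn_t/n_{t-1}$ and with $R_t$ unchanged.

**Theorem 2 (BOAT with a general schedule).**

(i) For every instance and every infinite sequence of batch sizes, the EOC of BOAT after round $t$ satisfies $-n_t^{-1}\log\mathrm{EOC}\to\Gamma^*$ almost surely.

(ii) At a regular instance, uniformly over admissible schedules,
$$\mathrm{Def}\le C\widetilde\Lambda_c\quad\text{if }K=0,\qquad \mathrm{Def}\le K\sqrt n+o(\sqrt n)+C\widetilde\Lambda_c\quad\text{in general.}$$

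If $n_t\le\rho n_{t-1}$ for all $t$, then $\widetilde\Lambda_c\le\sqrt\rho\,\Lambda_{c/\rho}$. The upper and lower bounds then involve the same function of the schedule, with different constants. Specializing to bounded batches, the setting of the guarantee for TEAk, gives our main result.

**Theorem 3 (Optimality within a constant factor).** Run BOAT with a fixed warm-up and bounded batch sizes, and let $n\to\infty$ along the ends of rounds.

(i) At every regular instance with $K=0$, and hence at almost every instance,
$$\mathbb E[-\log\mathrm{EOC}]=n\Gamma^*+\tfrac32\log n+O(1).$$
The geometric mean of its EOC is at most a constant times that of any policy with the same budget.

(ii) At every regular instance, and hence at every instance of a common family,
$$\mathbb E[-\log\mathrm{EOC}]=n\Gamma^*-K\sqrt n+o(\sqrt n).$$
No policy exceeds this by more than $o(\sqrt n)$.

### 4.4 Batching

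**Corollary 1 (Batch size and number of rounds).** Let $\theta^0$ be regular and separating with $K=0$, and let $n$ be large.

(i) Take an admissible schedule with $\max_tB_t=B_T=B\le n/4$. Every policy using it has $\mathrm{Def}\ge c\sqrt B-C$, and BOAT has $\mathrm{Def}\le C\sqrt B$.

(ii) Fix $T\ge1$. Among policies with $n_0\le n/2$ and at most $T$ rounds after the warm-up, the optimal deficit is $\Theta(h_T(n))$. BOAT attains this order with a deterministic schedule containing two instance-dependent constants.

(iii) A policy with $n_0\le n/2$ and bounded deficit must be allowed at least $\log_2\log n-O(1)$ rounds. BOAT has bounded deficit with $\log_2\log n+O(1)$ rounds, on a schedule that depends only on $n$ and $I$.

### 4.5 Illustration

Both examples use Gaussian samples with unit variance and $k=2$.

*The factor one half is tight for TEAk.* Goldberger and Rudi (2026) show that the rate of TEAk is $\Gamma(w;\theta^0)$, where $w_l=1/\{H(q)d_l(\theta_l^0,q)\}$ and $q$ minimizes $H(q)=\sum_l1/d_l(\theta^0_l,q)$ on $(\theta^0_{k+1},\theta^0_k)$. Take $\theta^0=(s,1,-1)$, with $\mathcal J$ containing these means, and let $s\to\infty$. Then $q\to0$ and $H(q)\to4$, so the rate is at most $w_1d_1(s,-1)\to1/4$. Giving weight $1/s$ to item 1 and splitting the rest equally shows that $\liminf\Gamma^*\ge1/2$. A different rule is therefore needed to improve the factor.

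*Ties can cost $\sqrt n$.* Take $I=4$ and $\theta^0_1=\theta^0_2>\theta^0_3>\theta^0_4$. Uniqueness gives $w_1^*=w_2^*$, and symmetrizing a certificate gives one with positive weight on all four pairs. The contact points $x_3,x_4$ of items 3 and 4 differ, by Step 1 in the proof of Proposition 1(ii).

Move weight $\varepsilon(\theta_1^0-x_3)^{-2}$ from pair $(2,3)$ to $(1,3)$, and weight $\varepsilon(\theta_1^0-x_4)^{-2}$ from $(1,4)$ to $(2,4)$. For small $\varepsilon$ the result is again a certificate, and $b_1^\lambda$ changes by
$$\varepsilon\{(\theta_1^0-x_3)^{-1}-(\theta_1^0-x_4)^{-1}\}\ne0.$$
Thus $K>0$, and no policy satisfies the expansion in Theorem 3(i) at this instance.

## 5. Discussion

We have replaced a guarantee of half the optimal exponent by optimality within a constant factor, and determined how much feedback this requires. The constants depend on the instance, and when $K>0$ our bounds on the deficit agree only to $o(\sqrt n)$. BOAT does more computation per round than TEAk, and we have not compared the two at small budgets. Like the guarantee for TEAk, ours concern posterior quantities. The frequentist error exponent obeys different limits (Goldberger 2026).

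## Appendix A. Proofs for §3

**Proof of Lemma 1.** We have $\Gamma(w;\theta^0)=0$ if some $w_l=0$, and $\Gamma(w;\theta^0)>0$ otherwise. So every maximizer is positive. Since $\Gamma(w;\theta^0)=\min_ew\cdot v^e$ and the $v^e$ form a compact set, the minimax theorem gives a finite convex combination $v=\sum_e\lambda_ev^e$ with $\max_lv_l=\Gamma^*$. For any maximizer $w$,
$$\Gamma^*\le\sum_e\lambda_e\,w\cdot v^e=w\cdot v\le\Gamma^*.$$
Hence $v=\Gamma^*\mathbf 1$, and $w\cdot v^e=\Gamma^*$ on the support of $\lambda$. In particular, each item occurs in a triple of the support.

For such a triple $(i,j,x)$, the point $x$ minimizes $f_{ij}(\cdot;w,\theta^0)$, and by (1) it lies strictly between $\theta_j^0$ and $\theta_i^0$. Therefore
$$w_id_i(\theta^0_i,x)+w_jd_j(\theta^0_j,x)=\Gamma^*,\qquad w_i\partial_xd_i(\theta^0_i,x)+w_j\partial_xd_j(\theta^0_j,x)=0.\tag{2}$$
The first equation has positive coefficients and the second has coefficients of opposite signs. They determine $(w_i,w_j)$, which proves uniqueness. Continuity follows from Berge's maximum theorem. ∎

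**Proof of Lemma 2.** The last assignment to $i$ in round $t$ shows that
$$W_l(t)\{N_i(t)-1\}\le W_i(t)N_l(t)\quad\text{for all }l.\tag{3}$$
Summing over $l$ and using $\sum_lW_l(t)\ge1$ gives (i).

For (ii), let $i$ have the largest count after round $t$. Then $N_i(t)\ge n_t/I>n_0/I\ge1$, so $i$ was last sampled in some round $\tau\ge1$, and $N_i(t)-1\ge n_t/(2I)$. Also $n_\tau\ge N_i(t)\ge n_t/I$. Apply (3) in round $\tau$, using $W_i(\tau)\le1$. The last claim follows from $W_l(\tau)\ge n_t^{-1/2}$, and is immediate for $t=0$. ∎

## Appendix B. Proofs for §4

### B.1 Regular instances

Let $s_l(\theta,x):=\partial_x\log d_l(\theta,x)$ for $\theta\ne x$. By (1), $d_l(\theta,x)$ is a strictly convex function of $m_l(\theta)$ that vanishes at $m_l(x)$. Its chord slope $d_l(\theta,x)/\{m_l(\theta)-m_l(x)\}$ thus has positive derivative in $\theta$. Since $s_l$ is $-\eta_l'(x)$ divided by this slope,
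$$\partial_\theta s_l(\theta,x)>0\qquad(\theta\ne x).\tag{4}$$
Near $\theta^0$ we use the coordinates $z_l:=w_l^*\{m_l(\theta_l)-m_l(\theta_l^0)\}$.

**Proof of Proposition 1(i).** We show that each of four properties fails only on a null set.

*Lipschitz continuity.* On a compact box of instances, the graph of $w^*(\cdot)$ is defined by a first-order formula in the restrictions of the analytic functions $d_l$ to compact squares. It is therefore definable in the o-minimal structure $\mathbb R_{\rm an}$. By cell decomposition, a definable function is continuously differentiable outside a closed set contained in finitely many submanifolds of lower dimension (van den Dries and Miller 1996, §4). Countably many boxes cover all instances.

*Positive second derivatives.* On $(\theta_j,\theta_i)$, let $\varrho(x):=\partial_xd_j(\theta_j,x)/|\partial_xd_i(\theta_i,x)|$ and $\chi:=\partial_x\log\varrho$. Then $f_{ij}'=|\partial_xd_i|(w_j\varrho-w_i)$. At a minimizer with $f_{ij}''=0$ we also have $f_{ij}'=f_{ij}'''=0$, so $\chi=\partial_x\chi=0$. By (1),
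$$\partial_{\theta_i}\chi=-\frac{m_i'(x)m_i'(\theta_i)}{\{m_i(\theta_i)-m_i(x)\}^2}\ne0.$$
For fixed $\theta_j$, the set $\{\chi=0\}$ is thus covered by countably many smooth graphs giving $\theta_i$ as a function of $x$. The condition $\partial_x\chi=0$ makes $\theta_i$ a critical value of one of these functions. Sard's theorem and Fubini's theorem show that such pairs $(\theta_i,\theta_j)$ form a null set.

*The value of $K$.* For any certificate, (1) and continuity of $w^*(\cdot)$ give
$$\Gamma^*(\theta)\le\sum_{e=(i,j,x)}\lambda_ef_{ij}(x;w^*(\theta),\theta)=\Gamma^*+b^\lambda\cdot z+o(|z|).$$
If $\Gamma^*(\cdot)$ is differentiable at $\theta^0$, every $b^\lambda$ must equal its gradient in $z$, so $K=0$. The function $\Gamma^*(\cdot)$ is locally Lipschitz and hence differentiable almost everywhere.

*Separation.* Let $I\ge3$, and suppose that at an instance $\theta$ some $b_l^e$ is constant on the support of a certificate. Item $l$ occurs in one of these contacts, so the constant is nonzero. Hence all of them involve $l$ and have the same point $x$. Every other item $j$ occurs in exactly one, whose weight $\lambda_j$ satisfies $\lambda_jd_j(\theta_j,x)=\Gamma^*(\theta)=d_l(\theta_l,x)$. Together with (2), this gives, for any two items $j',j''\ne l$,
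$$\sum_{j\ne l}\frac{d_l(\theta_l,x)}{d_j(\theta_j,x)}=1,\qquad s_{j'}(\theta_{j'},x)=s_{j''}(\theta_{j''},x).$$
The first equation has nonzero derivative in $\theta_l$. The second does not involve $\theta_l$ and has nonzero derivative in $\theta_{j'}$, by (4). They define a manifold of dimension $I-1$ in the variables $(\theta,x)$, whose projection to $\theta$ is null. ∎

**Proof of Proposition 1(ii).** As a function of $\eta_1(x)$, $f_{ij}$ has second derivative $(w_i\kappa_i+w_j\kappa_j)A_1''>0$. Its minimizer is therefore unique and nondegenerate, and $G_{ij}$ is smooth for positive weights.

Put $u(\theta):=w^*(\theta)/\Gamma^*(\theta)$, so that $G_{ij}(u;\theta)\ge1$, with equality for the pairs that form contacts. We view these pairs as edges of a graph on the items. Steps 1 and 2 apply at any instance $\theta$, labeled in decreasing order.

*Step 1: merging tied items gives a forest.* Write $g_l(x):=u_ld_l(\theta_l,x)$, and let $(i,j,x)$ be a contact. If $x\ge\theta_k$, then $G_{kj}(u;\theta)\le g_j(\theta_k)\le g_j(x)<1$, which is impossible. The same argument applies on the other side, so $x$ lies in the gap $(\theta_{k+1},\theta_k)$.

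For each item $l$, let $U_l$ be the set of points in the gap at which $g_l$ is smallest among the items on the same side of the gap. By (4), the ratio of any two such functions is monotone, so $U_l$ is an interval. The inequalities $g_{i'}(x)+g_j(x)\ge1=g_i(x)+g_j(x)$ for $i'\le k$ give $x\in U_i$. Likewise $x\in U_j$.

If $x\in U_{i'}$ for another $i'\le k$, then $(i',j,x)$ is also a contact. By (2), $g_i$ and $g_{i'}$ have the same value and derivative at $x$, so (4) forces $\theta_i=\theta_{i'}$. The same holds below the gap. Conversely, tied items have proportional functions $g_l$, each smallest somewhere, so these functions are equal.

Merge tied items into classes. We have shown that distinct edges between classes have distinct contact points. When these edges are ordered by contact point, those meeting a given class are consecutive, because $U_l$ is an interval. Suppose there were a cycle, with first edge $PQ$. The cycle has a later edge at $P$ and a later edge at $Q$. By consecutiveness, the earlier of these two meets both $P$ and $Q$, a contradiction.

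*Step 2: some certificate is supported on a forest of items.* By Step 1, we can choose numbers $\gamma_l>0$, constant on classes, with $\gamma_ig_i(x)=\gamma_jg_j(x)$ at every contact. The vector with entries $\gamma_iu_i$ for $i\le k$ and $-\gamma_ju_j$ for $j>k$ is orthogonal to $v^e$ for every contact. The $p$ vectors $v^e$ along a cycle through $p$ items therefore lie in a space of dimension $p-1$ and are dependent.

By Carathéodory's theorem, $\mathbf 1$ is a nonnegative combination of linearly independent contact vectors. Their edges form a forest. Conversely, the gradients $\nabla_uG_e$ indexed by any forest are independent at any positive $u$, as is seen by removing leaves.

*Step 3: Lipschitz continuity.* We use the piecewise smooth argument of parametric programming (compare Ralph and Dempe 1995). For a forest $\mathcal F$, consider the system in $(u,\nu)$
$$\sum_{e\in\mathcal F}\nu_e\nabla_uG_e(u;\theta)=\mathbf 1,\qquad G_e(u;\theta)=1\quad(e\in\mathcal F).\tag{5}$$
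Within a small closed ball around $\theta^0$, let $\Theta_{\mathcal F}$ be the set where $u(\theta)$ solves (5) with some $\nu\ge0$. Independence of the gradients shows that this set is closed and that $\nu$ is continuous on it. By Step 2, these finitely many sets cover the ball. After shrinking it, we keep only those that contain $\theta^0$.

At $\theta^0$, the Jacobian of (5) is $\begin{pmatrix}\mathsf H&\mathsf J^\top\\ \mathsf J&0\end{pmatrix}$. Here $\mathsf J$ has rows $v^e$, and
$$\mathsf H=-\sum_{e\in\mathcal F}\nu_e\,\beta^e(\beta^e)^\top/f_e'',$$
where, for $e=(i,j,x)$, $\beta^e$ has entries $\partial_xd_l(\theta_l^0,x)$ for $l\in\{i,j\}$ and zero otherwise, and $f_e'':=\partial_x^2f_{ij}(x;u,\theta^0)>0$.

Let $(y,y')$ lie in the kernel. Then $\mathsf Jy=0$ and $y^\top\mathsf Hy=0$, so $v^e\cdot y=\beta^e\cdot y=0$ whenever $\nu_e>0$. As in (2), $y$ vanishes at both ends of such an edge. These edges cover all items, so $y=0$, and then $y'=0$.

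By the implicit function theorem, on a smaller ball the continuous function $u$ agrees at each point with one of finitely many smooth functions. Let $L$ be a common Lipschitz constant for them. For $\theta'$ close enough to $\theta$, any of these functions that agrees with $u$ at $\theta'$ also does so at $\theta$. Hence $|u(\theta')-u(\theta)|\le L|\theta'-\theta|$. Applying this along segments shows that $u$, and so $w^*=u/|u|$, is Lipschitz on the ball.

*Step 4: the remaining claims.* If the means are distinct or $k\in\{1,I-1\}$, the whole contact graph is a forest. The certificate is then unique, so $K=0$. Now let the means be distinct and $I\ge3$. Any item $l$ lies in an edge $e$ of the support, and the support has another edge $e'$. Either $e'$ omits $l$ or it has a different contact point. In both cases $b_l^e\ne b_l^{e'}$. ∎

Define $\psi(z):=\inf_\lambda b^\lambda\cdot z$. This function is Lipschitz and positively homogeneous, satisfies $\mathbb E\psi(\zeta)=-K$, and is linear when $K=0$.

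**Lemma 3 (Expansion of the optimal rate).** At a regular instance, $\Gamma^*(\theta)\ge\Gamma^*+\psi(z)-C|z|^2$ for $\theta$ near $\theta^0$.

*Proof.* The contacts form a compact set of isolated points, so there are finitely many. By the implicit function theorem, $\Gamma(w^*+y;\theta)$ is locally the minimum of one smooth function per contact. By (1) and the envelope theorem, the function belonging to $e$ equals
$$\Gamma^*+v^e\cdot y+b^e\cdot z+O(|y|^2+|z|^2).$$
Linear programming duality gives
$$\max_{y:\,\mathbf 1\cdot y=0}\ \min_e\,\{v^e\cdot y+b^e\cdot z\}=\psi(z).$$
Indeed, the dual constraint is that $\sum_e\lambda_ev^e$ be a multiple of $\mathbf 1$, and taking the product with $w^*$ shows that the multiple is $\Gamma^*$.

Hoffman's (1952) bound states that, for a feasible linear system with a fixed matrix, the distance from a point to the solution set is at most a constant times the violation at that point. Apply it at $y=0$ to the system $\mathbf 1\cdot y=0$, $v^e\cdot y\ge\psi(z)-b^e\cdot z$. This gives a maximizer with $|y|\le C|z|$. Now use $\Gamma^*(\theta)\ge\Gamma(w^*+y;\theta)$. ∎

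### B.2 Posterior estimates

Let $\mathcal L_1:=\mathrm{EOC}$ and let $\mathcal L_0$ be the posterior error probability. Fix $r\in\{0,1\}$ and put
$$Z:=-\log\mathcal L_r-(r+\tfrac12)\log n,$$
so that $\mathrm{Def}=n\Gamma^*-\mathbb EZ$. We take $n\ge2$. Define
$$M_l[s]:=\sum_{p\le s}\{\phi_l(Y_{l,p})-m_l(\theta_l^0)\},\qquad M^*:=\max_{l,\,s\le n}|M_l[s]|,\qquad \xi:=1+(M^*)^2/n.$$
Write $M_l(t):=M_l[N_l(t)]$ and $M:=M(T)$. Listing the $n$ samples one at a time makes $M$ the final value of a martingale, so $\mathbb EM=0$. Doob's inequality gives $\mathbb E\xi\le C$.

The log-likelihood ratio of $x\in\mathcal J^I$ against $\theta^0$ is
$$-\sum_lN_ld_l(\theta_l^0,x_l)+\sum_l\{\eta_l(x_l)-\eta_l(\theta_l^0)\}M_l.\tag{6}$$

**Lemma 4 (Global estimate).** On every sample path, $|Z-n\Gamma(N/n;\theta^0)|\le C(M^*+\log n)$.

*Proof.* By (6), the likelihood ratio is within a factor $e^{CM^*}$ of $g(x):=\exp\{-\sum_lN_ld_l(\theta_l^0,x_l)\}$. The prior integral of $g$ is at most 1. It is at least $cn^{-I}$, by restricting to a cube of side $c/n$ around $\theta^0$. Where $S_k(x)\ne S_k(\theta^0)$, we have $g(x)\le e^{-n\Gamma(N/n;\theta^0)}$. The selected set minimizes posterior expected opportunity cost, so $\mathcal L_1\le C\mathcal L_0$. These facts give the lower bound on $Z$.

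For the upper bound, take any set $S$ of $k$ items. There are $x\in[\theta_I^0,\theta_1^0]^I$, $i\in S$ and $j\notin S$ with $x_j\ge x_i$ and $g(x)\ge e^{-n\Gamma(N/n;\theta^0)}$. Indeed, use a minimizing $x^e$ if $S=S_k(\theta^0)$, and $\theta^0$ otherwise. Within distance $C/n$ of $x$ is a cube of side $c/n$ on which coordinate $j$ exceeds coordinate $i$ by at least $c/n$. On this cube $g\ge cg(x)$, and the opportunity cost of $S$ is at least $c/n$. Integrating over the cube proves the bound. ∎

**Lemma 5 (Local estimate).** There is $\delta_0>0$ with the following property. If $|N/n-w^*|\le\delta_0$ and $M^*\le\delta_0n$, then $\hat\theta:=\hat\theta(T)$ exists, $|\hat\theta-\theta^0|\le CM^*/n$, and
$$Z\le n\Gamma(N/n;\hat\theta)+C.$$
At a regular instance, also $Z\ge n\Gamma(N/n;\hat\theta)-C$.

*Proof.* The claims about $\hat\theta$ follow from $m_l(\hat\theta_l)-m_l(\theta_l^0)=M_l/N_l$. By Lemma 4, we may assume $n$ is large. Write $\asymp$ for equality up to constant factors, and $\hat\Gamma:=\Gamma(N/n;\hat\theta)$.

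Uniformly in $x\in\mathcal J$, we have $d_l(\hat\theta_l,x)\asymp\{\eta_l(x)-\eta_l(\hat\theta_l)\}^2$. This follows from Taylor's theorem near $\hat\theta_l$, and from monotonicity and boundedness elsewhere. The posterior of $\theta_l$ is therefore $\asymp\sqrt n\,e^{-N_ld_l(\hat\theta_l,x)}\,d\eta_l(x)$. In particular, the selected set is $\{1,\dots,k\}$. Comparing $\mathcal L_r$ with the largest and with the sum of its pairwise terms gives
$$\mathcal L_r\asymp\sum_{i\le k<j}n\iint_{x<y}(y-x)^re^{-nF_{ij}(x,y)}\,d\eta_i(x)\,d\eta_j(y),\tag{7}$$
where $nF_{ij}(x,y):=N_id_i(\hat\theta_i,x)+N_jd_j(\hat\theta_j,y)$.

Let $(i,j,\hat x)$ attain $\hat\Gamma$. The function $x\mapsto F_{ij}(x,x)$ is stationary at $\hat x$. Hence $F_{ij}\le\hat\Gamma+C/n$ when $|x-\hat x|\le n^{-1/2}$ and $0<y-x<1/n$. This region gives $\mathcal L_r\ge cn^{-r-1/2}e^{-n\hat\Gamma}$, which is the first inequality.

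Now let $\theta^0$ be regular. When $(N/n,\hat\theta)=(w^*,\theta^0)$, the function $F_{ij}$ extends continuously to the closure of $\{x<y\}$. It is at least $\Gamma^*$ there, with equality only at the finitely many points $(x,x)$ given by contacts. Place a small square around each such point.

By (1), $F_{ij}$ depends continuously on $(N/n,\hat\theta)$, uniformly in $(x,y)$. For small $\delta_0$ we therefore have $F_{ij}\ge\hat\Gamma+c$ outside the squares. Inside a square, $\partial_yF_{ij}\ge c$, and $x\mapsto F_{ij}(x,x)$ has second derivative at least $c$. If $\bar x$ minimizes the latter on that square, then
$$F_{ij}(x,y)\ge\hat\Gamma+c(x-\bar x)^2+c(y-x)\qquad(x<y).$$
Substituting in (7) gives $\mathcal L_r\le Cn^{-r-1/2}e^{-n\hat\Gamma}$. ∎

**Lemma 6 (The fluctuation term).** Along any sequence of policies with $n\to\infty$ and $N/n\to w^*$ in probability, $\mathbb E\psi(M)=-K\sqrt n+o(\sqrt n)$.

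*Proof.* Put $M_l^\circ:=M_l[\lfloor nw_l^*\rfloor]$. The central limit theorem and boundedness in $L^2$ give $\mathbb E\psi(M^\circ)/\sqrt n\to-K$. For $\delta>0$, the inequalities of Doob and Cauchy–Schwarz give
$$\mathbb E|M-M^\circ|\le C\sqrt{\delta n+1}+C\sqrt{n\,\mathbb P(|N/n-w^*|>\delta)}.$$
Divide by $\sqrt n$, let $n\to\infty$, and then let $\delta\downarrow0$. ∎

### B.3 The optimal decay

Let $\ell_e:=N\cdot v^e+b^e\cdot M$, which by (6) is the log-likelihood ratio of $\theta^0$ against $x^e$. For a certificate $\lambda$,
$$\sum_e\lambda_e\ell_e=n\Gamma^*+b^\lambda\cdot M.$$
Let $J_\lambda\ge0$ be this average minus the smallest $\ell_e$ in the support.

**Lemma 7 (Pathwise upper bound).** For each $\delta\in(0,\delta_0]$ there are $c,C>0$, depending also on $\delta$, such that for every path and every certificate,
$$Z\le n\Gamma^*+b^\lambda\cdot M-cJ_\lambda-cn\mathbb 1\{|N/n-w^*|>\delta\}+C\xi.\tag{8}$$

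*Proof.* We always have $|b^\lambda\cdot M|\le CM^*$ and $J_\lambda\le C(n+M^*)$. If $M^*>\delta_0n$, then $n+M^*\le C\xi$, and Lemma 4 gives (8).

If $|N/n-w^*|>\delta$, uniqueness of $w^*$ gives $\Gamma(N/n;\theta^0)\le\Gamma^*-\gamma$ for some $\gamma=\gamma(\delta)>0$. Any fixed multiple of $M^*+\log n$ is at most $\gamma n/2+C\xi$. Thus Lemma 4 gives (8) for small $c$.

In the remaining case Lemma 5 applies. For every contact $e=(i,j,x)$,
$$n\Gamma(N/n;\hat\theta)\le\sum_{l\in\{i,j\}}N_ld_l(\hat\theta_l,x)=\ell_e+\sum_{l\in\{i,j\}}N_ld_l(\hat\theta_l,\theta_l^0)\le\ell_e+C\xi.$$
Minimizing over the support gives (8) for any $c\le1$. ∎

**Proof of Theorem 1(i).** Taking expectations in (8) for a fixed certificate gives
$$\mathrm{Def}\ge c\,\mathbb EJ_\lambda+cn\,\mathbb P(|N/n-w^*|>\delta)-C.\tag{9}$$
Hence $\mathrm{Def}\ge-C$. Suppose that $\mathrm{Def}\le(K-\varepsilon)\sqrt n$ along a sequence of policies with $n\to\infty$. By (9), $N/n\to w^*$ in probability. Taking the infimum over certificates in (8) gives $Z\le n\Gamma^*+\psi(M)+C\xi$. Lemma 6 then yields $\mathrm{Def}\ge K\sqrt n-o(\sqrt n)$, a contradiction. ∎

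**Proof of Theorem 1(ii).** We first record a moderate deviation bound. There are $c_1,C>0$ such that, if $y\ge0$ and $y+\sqrt s\le c_1s$, then for either sign
$$\mathbb P(\pm M_l[s]\ge y)\ge\exp\{-C(1+y^2/s)\}.\tag{10}$$
To prove it, choose $\theta'$ with $m_l(\theta')=m_l(\theta_l^0)\pm(y+C'\sqrt s)/s$. For large $C'$ and small $c_1$, this is possible in a fixed compact neighborhood of $\theta_l^0$, and Chebyshev's inequality gives the event probability at least $1/2$ under $\theta'$. If $p$ is its probability under $\theta_l^0$, the data processing inequality gives
$$\tfrac12\log(1/p)-\log2\le s\,d_l(\theta',\theta_l^0)\le C(1+y^2/s).$$

The constant $a\ge1$ is chosen below. By part (i), we may assume that $h$ exceeds a large constant. Fix a separating certificate $\lambda$. Let $\tau$ be the first round with $\sqrt{B_\tau}\exp(-aR_\tau^2/B_\tau)\ge h$, and abbreviate $B:=B_\tau$ and $R:=R_\tau$. Then $B\ge h^2$ and $R^2\le B\log B$. This round is identified before its outcomes are seen, so we may condition on the earlier history and on its allocation.

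Some item $l$ receives $s\ge B/I$ samples in round $\tau$. Choose $e,e'$ in the support with $b_l^e\ne b_l^{e'}$. Their difference is at least a constant $\beta>0$ in absolute value. Let $X(t)$ be the value of $\ell_e-\ell_{e'}$ after round $t$. Then $J_\lambda\ge c|X(T)|$. Each later sample changes $X$ by an amount whose conditional mean is bounded by a constant $C_1$, so
$$\mathbb E\big[|X(T)|\ \big|\ \text{history after round }\tau\big]\ge(|X(\tau)|-C_1R)^+.$$

Condition also on the outcomes of the other items in round $\tau$. Then $X(\tau)=x_0+(b_l^e-b_l^{e'})S$, where $x_0$ is fixed and $S$ has the law of $M_l[s]$. Put $y:=(C_1R+\sqrt B)/\beta$. One of the events $\{S\ge y\}$ and $\{S\le-y\}$ moves $X$ in the direction of the sign of $x_0$, and so forces $|X(\tau)|\ge C_1R+\sqrt B$.

For large $h$, (10) applies. It gives this event probability at least $\exp\{-a(1+R^2/B)\}$, where $a\ge1$ depends only on $C_1$, $\beta$, $I$ and the constant in (10). We fix this $a$. It follows that $\mathbb EJ_\lambda\ge ce^{-a}h$, and (9) completes the proof. ∎

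### B.4 The decay under BOAT

**Proof of Theorem 2(i).** By Lemma 2(ii), all counts diverge. The strong law and Lemma 1 give $W(t)\to w^*$ almost surely. Applying Lemma 2(i) at the last round in which item $i$ was sampled gives $\limsup_tN_i(t)/n_t\le w_i^*$. Since the proportions sum to one, $N(t)/n_t\to w^*$. The strong law also gives $M^*=o(n)$, and Lemma 4 proves the claim. ∎

**Lemma 8 (Tracking error).** Run BOAT at a regular instance on an admissible schedule with $n$ large. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Ce^{-cn^{1/4}}$ on which $\hat\theta:=\hat\theta(T)$ exists and $|w^*(\hat\theta)-w^*|\le CM^*/n$. Moreover, $D:=|N-nw^*(\hat\theta)|$ satisfies
$$\mathbb E[D\mathbb 1_{\mathcal G}]\le C\widetilde\Lambda_c.$$

*Proof.* Choose $\varepsilon>0$ so that $w^*(\cdot)$ is Lipschitz, with all entries at least $\omega$, on the compact neighborhood
$$\mathcal U:=\{\theta:|m_l(\theta_l)-m_l(\theta_l^0)|\le\varepsilon\text{ for all }l\}.$$
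Put $c_0:=\sqrt{\omega/I}/(2I)$. Let $\mathcal G$ be the event that $|M_l[s]|\le\varepsilon s$ for all $l$ and all $s\ge c_0n^{1/4}$. Chernoff's bound gives the stated probability. By Lemma 2(ii), on $\mathcal G$,
$$\hat\theta(t)\in\mathcal U\quad\text{whenever}\quad n_t\ge\omega\sqrt n/I.\tag{11}$$

*Step 1: counts in late rounds.* Call round $t\ge1$ *late* if $n_t>\omega n$. Let $t$ be late and $t'\ge t-1$. Admissibility gives $n_{t'}\ge\omega n^{3/4}$. If $t'\ge1$, the round $\tau$ supplied by Lemma 2(ii) for $t'$ has $n_{\tau-1}\ge\omega\sqrt n/I$, so $W_l(\tau)\ge\omega$ on $\mathcal G$. Hence, on $\mathcal G$,
$$N_l(t')\ge\omega n_{t'}/(2I)\quad\text{for all }l.\tag{12}$$
This also holds if $t'=0$. Taking $t'=T$ proves the bound on $|w^*(\hat\theta)-w^*|$. For large $n$, (11) also gives $W(t)=w^*(\hat\theta(t-1))$ in every late round.

*Step 2: excess samples.* Work on $\mathcal G$. An item $i$ that is sampled in no late round has $N_i\le\omega n\le nw_i^*(\hat\theta)$. Otherwise, let $t$ be its last round. By Lemma 2(i),
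$$N_i-nw_i^*(\hat\theta)\le1+n\,|w^*(\hat\theta(t-1))-w^*(\hat\theta)|-\omega R_t.$$
For each $l$,
$$m_l(\hat\theta_l)-m_l(\hat\theta_l(t-1))=\frac{M_l-M_l(t-1)}{N_l}-\frac{N_l-N_l(t-1)}{N_l}\cdot\frac{M_l(t-1)}{N_l(t-1)}.$$
Define
$$Q_t:=\max_l\max\Big\{|M_l-M_l(t-1)|,\ \frac{R_{t-1}}{n_{t-1}}|M_l(t-1)|\Big\}.$$
By (12) and the Lipschitz property, the excess of item $i$ is at most $1+CQ_t-\omega R_t$. The excesses sum to zero, so $D$ is twice the sum of their positive parts. Thus, for some $c_1>0$,
$$D\mathbb 1_{\mathcal G}\le C+C\sum_{t\text{ late}}(Q_t-c_1R_t)^+.\tag{13}$$

*Step 3: one term.* Put $V_t:=R_{t-1}+R_{t-1}^2/n_{t-1}=R_{t-1}n/n_{t-1}$. The one-sample increments of $M_l$ have conditional moment generating functions at most $e^{C\alpha^2}$ for $|\alpha|\le\alpha_0$, where $\alpha_0>0$ is a constant. Therefore
$$\mathbb Ee^{\alpha Q_t}\le4Ie^{C\alpha^2V_t}\qquad\text{for }0<\alpha\le\alpha_0\min\{1,n_{t-1}/R_{t-1}\}.$$
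Both $R_t/V_t$ and $V_t^{-1/2}$ are at most this minimum. Take $\alpha=c_2\max\{R_t/V_t,V_t^{-1/2}\}$ with $c_2$ small. Using $y^+\le e^{\alpha y}/\alpha$,
$$\mathbb E(Q_t-c_1R_t)^+\le\frac{4I}\alpha e^{C\alpha^2V_t-c_1\alpha R_t}\le C\sqrt{V_t}\,e^{-cR_t^2/V_t}.\tag{14}$$
The last expression increases with $V_t$.

*Step 4: summation.* In the first late round, $n\le n_t/\omega$ gives
$$V_t\le\omega^{-1}\{\widetilde B_t+R_t+\widetilde B_tR_t/n_t\}\le C(\widetilde B_t+R_t).$$
So (14) is at most $C\widetilde\Lambda_c$ if $\widetilde B_t\ge R_t$, and at most $C$ otherwise.

In the other late rounds, $V_t\le(B_t+R_t)/\omega$. Those with $B_t\le R_t$ contribute at most $C\sum_t\sqrt{R_t}\,e^{-cR_t}\le C$, because the $R_t$ are distinct integers. For some $c_3>0$, a round with $B_t>R_t$ contributes at most
$$C\sqrt{B_t}\,e^{-2c_3R_t^2/B_t}\le C\min\{\sqrt{B_t},\ \Lambda_{c_3}^2/\sqrt{B_t}\}.$$
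Each such batch exceeds the sum of all later batches, so at most two of them lie in any interval $[2^p,2^{p+1})$. Summing two geometric series bounds their total by $C\Lambda_{c_3}\le C\widetilde\Lambda_{c_3}$. Since $\widetilde\Lambda_c\ge1$, (13) proves the lemma. ∎

**Proof of Theorem 2(ii).** Since $\mathcal L_r$ is bounded, $Z\ge-Cn$, so we may assume $n$ is large. We claim that
$$Z\ge n\Gamma^*+\psi(M)-C(D\mathbb 1_{\mathcal G}+n\mathbb 1_{\mathcal G^c}+\xi).\tag{15}$$
On $\mathcal G$, Lemma 8 gives
$$|N/n-w^*|\le C(D+M^*)/n.\tag{16}$$

Suppose that $\mathcal G$ holds and $D+M^*\le\delta_1n$, for a small constant $\delta_1$. Let $z$ be the coordinate vector of $\hat\theta$. Lemma 5, Lipschitz continuity of $\Gamma$ in $w$, and Lemma 3 give
$$Z\ge n\Gamma^*(\hat\theta)-CD-C\ge n\Gamma^*+\psi(nz)-C(D+\xi).$$
Here $nz_l=M_l\,nw_l^*/N_l$. By (16), $|nz-M|\le CM^*(D+M^*)/n\le C(D+\xi)$, which proves (15) in this case. In every other case the bracket in (15) is at least $c(n+M^*)$, and (15) follows from $Z\ge-Cn$.

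Taking expectations gives $\mathrm{Def}\le-\mathbb E\psi(M)+C\widetilde\Lambda_c$. If $K=0$, then $\psi$ is linear and $\mathbb E\psi(M)=0$. In general, admissibility gives $\widetilde\Lambda_c\le n^{5/8}$. So (16) shows that $N/n\to w^*$ in probability along any sequence of admissible schedules, and Lemma 6 applies. ∎

**Proof of Theorem 3.** We show that an admissible schedule with $\max_tB_t\le B\le n/4$ satisfies
$$\widetilde\Lambda_c\le C\sqrt B.\tag{17}$$
If $n_{t-1}\ge B$, then $\widetilde B_t\le2B$. Otherwise $R_t\ge n/2$ and $\widetilde B_t\le n^{5/4}$, so the term for round $t$ is at most $n^{5/8}e^{-cn^{3/4}/4}\le C$.

A fixed warm-up with bounded batches is admissible for all large $n$. Both parts now follow from (17), Theorem 1(i), Theorem 2(ii) and Proposition 1. ∎

### B.5 Batching

**Proof of Corollary 1.** Part (i) follows from $\Lambda_a\ge\sqrt{B_T}$, Theorem 1(ii), Theorem 2(ii) and (17). For the other lower bounds we use the following consequence of the definition of $\Lambda_a$:
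$$R_t^2\ge\frac{B_t}a\log\frac{\sqrt{B_t}}{\Lambda_a}.\tag{18}$$

*Part (ii).* Constants may now depend on $T$. Set $\rho_0:=n$ and $\rho_t:=\sqrt{\rho_{t-1}\log n}$, so that $h_T(n)=\sqrt{\rho_{T-1}}$. Consider any realized schedule with $\Lambda_a\le h_T(n)$. We show by induction that $R_t\ge c\rho_t$ for $t\le T-1$, starting from $R_0\ge n/2$.

If $R_t\ge R_{t-1}/2$, the step is immediate. Otherwise $B_t\ge R_{t-1}/2\ge c\rho_{t-1}$. As $t\le T-1$, the ratio $\sqrt{B_t}/\Lambda_a$ is then at least a positive power of $n$, and (18) gives $R_t^2\ge c\rho_{t-1}\log n$. Thus $B_T=R_{T-1}\ge c\rho_{T-1}$. Every realized schedule therefore has $\Lambda_a\ge ch_T(n)$, and Theorem 1(ii) gives the lower bound.

For the upper bound, take $n_0=I\lfloor\varepsilon n/I\rfloor$ with fixed $0<\varepsilon\le\omega$, and $R_t=\lceil A\rho_t\rceil$ for $1\le t<T$, where $A\ge1$. This schedule is admissible for large $n$. It has $\widetilde B_t\le CA\rho_{t-1}$, with $C$ depending on $\varepsilon$ but not on $A$. For $t<T$ we get $R_t^2/\widetilde B_t\ge(A/C)\log n$, so these terms of $\widetilde\Lambda_c$ are bounded once $A$ is large. The last term is $O(h_T(n))$.

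*Part (iii).* If the deficit is bounded, Theorem 1(ii) shows that some realized schedule has $\Lambda_a$ bounded by a constant. Split into the two cases used above and apply (18). This gives a constant $R^*$ such that $R_t\ge\sqrt{R_{t-1}}$ whenever $R_{t-1}\ge R^*$. Hence the first $t$ with $R_t<R^*$ satisfies $(n/2)^{2^{-t}}<R^*$. It follows that $T\ge\log_2\log n-O(1)$.

Conversely, take $n_0=I\lceil n/(I\log n)\rceil$. Set
$$R_t=\big\lceil\sqrt{R_{t-1}}\,\log^2R_{t-1}\big\rceil\quad\text{while }R_{t-1}>10^4,$$
and then spend the remainder in one round. The $R_t$ decrease strictly, and the schedule is admissible for large $n$.

In the first round, $\widetilde B_1\le R_0\log n$, so $R_1^2/\widetilde B_1\ge c\log^3n$. In later rounds, $\widetilde B_t\le2R_{t-1}$, so $R_t^2/\widetilde B_t\ge\frac12\log^4R_{t-1}$ for $t<T$. Also $\widetilde B_T\le2\cdot10^4$. Thus $\widetilde\Lambda_c=O(1)$, and Theorem 2(ii) bounds the deficit.

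It remains to count the rounds. For $1\le t<T$, the numbers $y_t:=\log R_t$ satisfy
$$y_t\le\frac{y_{t-1}}2\Big(1+\frac{4\log y_{t-1}+2}{y_{t-1}}\Big).$$
While $y_{t-1}\ge100$, this gives $y_t\le0.61\,y_{t-1}$. The product of the factors in parentheses is then bounded, so $y_t\le C2^{-t}\log n$ throughout this phase. The phase lasts at most $\log_2\log n+O(1)$ rounds, and a bounded number of rounds follows it. ∎
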